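\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Converse of the Weak Sufficient Stochastic Maximum Principle for Volatility Control in Low Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak sufficient stochastic maximum principle requires a concave Hamiltonian and a convex terminal cost. We ask whether every convex control problem takes this form after an It\^o differential is added to its cost. We answer the question for the system $dx=u\,dW$ with an unconstrained $n\times m$ matrix control, a possibly nonsmooth running cost of the control with quadratic growth, and a regime-dependent terminal cost with Lipschitz gradient. The answer is positive for all such costs if and only if $n\le2$, or $n=3$ and $m=1$. For one regime, a convex running cost and a concave terminal cost, the worst factor by which the running cost must be multiplied to obtain this form is asymptotic to $n/(2\log n)$. We also show that, in a real normed space of dimension at most three, the best constant in the $L^2$ inequality for It\^o integrals against a scalar Brownian motion is the Banach--Mazur distance to Euclidean space.
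\end{abstract}

\section{Introduction}
Concavity of the Hamiltonian is the standard hypothesis under which the stochastic maximum principle (SMP) certifies optimality. Sufficient conditions of this kind go back to Bismut \cite{bismut}. Zhou \cite{zhou} gives one for the general SMP of Peng \cite{peng}, Framstad-{\O}ksendal-Sulem \cite{fos} treats jump diffusions, and Donnelly \cite{donnelly} treats regime switching. Li-Zheng \cite{lz} replaces the maximum condition by stationarity of the Hamiltonian in the sense of Clarke. This weak SMP is necessary, and it is sufficient when the Hamiltonian is jointly concave and the terminal cost is convex.

The two halves of the weak SMP behave differently under a change of the cost. If the It\^o differential of a function $\phi$ is added to the running cost and $\phi$ is subtracted from the terminal cost, then the cost functional changes by a constant and the stationary controls stay the same. Concavity of the Hamiltonian can be gained or lost. In \cite[Example 4.7]{lz}, for instance, the state equation is $dx=u\,dW$, the Hamiltonian is not concave, and optimality is checked by hand with a quadratic $\phi$. This suggests the following question. \emph{If the cost functional is convex, is there always a $\phi$ for which the weak sufficient SMP applies?}

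For quadratic costs the matter is well understood. Chen-Li-Zhou \cite{clz} shows that control in the diffusion can compensate for an indefinite control weight, and Yu \cite{yu} studies such problems through equivalent cost functionals. Sun-Li-Yong \cite{sly} proves in every dimension that uniform convexity is equivalent to strongly regular solvability of the Riccati equation, and Zhang-Li \cite{zl} extends this to regime switching. The Riccati solution then supplies $\phi$. For deterministic nonquadratic problems, Dacorogna \cite{dacorogna} studies convex integrals with nonconvex integrands, Griewank-Toint \cite{gt} convexifies the terms of a sum locally by shifting quadratic forms between them, and Bansil-M\'esz\'aros \cite{bm} gives sufficient conditions for a quadratic $\phi$ to reveal hidden convexity. We know of no published converse for nonquadratic costs and controlled diffusion.

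The main contribution of this paper is an answer for the vector form of the system in \cite[Examples 4.1 and 4.7]{lz}, without control constraint. The state has dimension $n$, the Brownian motion has dimension $m$, and the cost consists of a running cost of the control and a regime-dependent terminal cost. We prove that the converse holds for all such costs exactly when
\begin{equation}\label{dims}
n\le 2,\qquad\text{or}\qquad n=3\ \text{ and }\ m=1 .
\end{equation}
In these dimensions $\phi$ can be taken quadratic, although the costs need not be quadratic or twice differentiable. With an affine drift and a regime-dependent running cost, uniform convexity still gives such a $\phi$ near the terminal time. In all other dimensions there are smooth uniformly convex problems for which no $\phi$ exists.

The proof uses the method of Burkholder \cite{burk84} and Pisier \cite{pisier} to turn convexity into a question about quadratic minorants of even functions that are homogeneous of degree two. For degree one, Kirchheim-Kristensen \cite{kk} shows that convexity along a spanning cone of directions gives a linear minorant in every dimension. For degree two we find the threshold \eqref{dims}. The planar case rests on the classical trigonometric convexity of homogeneous subharmonic functions. The three-dimensional case uses a closed path in the projective plane, related to the configurations of Aumann-Hart \cite{ah}, Nesi-Milton \cite{nm} and Tartar \cite{tartar}.

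Section 2 sets up the problem and Section 3 states the main theorems. Section 4 contains three examples. Section 5 proves the results on homogeneous functions and connects them with the control problem. Section 6 deduces the main theorems, and Section 7 concludes.

\section{Problem Formulation}
Let $W$ be an $m$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on a finite set $I$, with generator $(q_{ij})$ and initial state $i_0$. We use the augmented filtration of $(W,\alpha)$. The admissible controls form the space $\mathcal U$ of previsible $\R^{n\times m}$-valued processes with $\|u\|^2=E\int_0^T|u(t)|^2dt<\infty$. The state and the cost are
\begin{gather*}
dx(t)=b(t,x(t),u(t),\alpha(t-))\,dt+u(t)\,dW(t),\qquad x(0)=x_0\in\R^n,\\
J(u)=E\Big[\int_0^Tf(t,x(t),u(t),\alpha(t))\,dt+h(x(T),\alpha(T))\Big],
\end{gather*}
where $f(t,x,u,i)=g(u,i)+\ell(t,x,i)$. All data are continuous, and $K$ denotes a generic constant. We assume the following.
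\begin{enumerate}
\item[\textbf{(A1)}] The drift $b$ is affine in $(x,u)$, and every state of $\alpha$ is accessible from $i_0$.
\item[\textbf{(A2)}] $|g(u,i)-g(\hat u,i)|\le K(1+|u|+|\hat u|)|u-\hat u|$. The gradients $\ell_x$ and $h_x$ exist and are Lipschitz in $x$, uniformly in $t$.
\end{enumerate}
For statements on the whole interval $[0,T]$ we also assume:
\begin{enumerate}
\item[\textbf{(A3)}] $b=0$, $\ell$ is convex in $x$, and $g(\cdot,i)-g(\cdot,j)$ is affine for all $i,j\in I$.
\end{enumerate}
Neither $g$ nor $h$ is assumed convex. We call $J$ \emph{uniformly convex} if $J-\frac\delta2\|\cdot\|^2$ is convex on $\mathcal U$ for some $\delta>0$.

For a symmetric $n\times n$ matrix $P$ and a vector or matrix $v$ with $n$ rows, write $P[v]=\tr(v^\intercal Pv)$. Thus, for a function $\Psi$ on $\R^n$, $\Psi''(y)[v]$ is the sum of the second derivatives of $\Psi$ along the columns of $v$. For a function $g$ on $\R^{n\times m}$, $g''(u)[v]$ is the second derivative in the direction $v$.

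The Hamiltonian is $H(t,x,u,i,p,q)=-f(t,x,u,i)+b(t,x,u,i)^\intercal p+\tr(u^\intercal q)$. The adjoint equation of a pair $(x,u)$ is
\[
dp(t)=-H_x\,dt+q(t)\,dW(t)+\sum_{i\ne j}s_{ij}(t)\,dQ_{ij}(t),\qquad p(T)=-h_x(x(T),\alpha(T)),
\]
where $Q_{ij}$ is the compensated process counting the jumps from $i$ to $j$. It has a unique square integrable solution \cite[Theorem 5.15]{lz}. We call $u$ \emph{stationary} if it satisfies the condition of the weak SMP,
\begin{equation}\label{weak}
0\in\partial_u(-H)(t,x(t),u(t),\alpha(t-),p(t),q(t))\qquad\text{a.e., a.s.},
\end{equation}
where $\partial_u$ is Clarke's generalized gradient.

\begin{definition}
A gauge is a function $\phi(t,x,i)$ of class $C^{1,2}$ on $[0,T]\times\R^n$. It is quadratic if $\phi=\frac12P(t,i)[x]$. Put
\[
f^\phi=f+\phi_t+b^\intercal\phi_x+\tfrac12\phi_{xx}[u]+\sum_jq_{ij}\phi(t,x,j),\qquad h^\phi=h-\phi(T,\cdot,\cdot).
\]
The gauge convexifies the problem on $[t_0,T]$ if $h^\phi(\cdot,i)$ and $f^\phi(t,\cdot,\cdot,i)$ are convex for all $i\in I$ and $t\in[t_0,T]$.
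\end{definition}

Since the state equation is affine, convexity of $f^\phi$ is the same as joint concavity of the corresponding Hamiltonian $H^\phi$.

\begin{remark}\label{invariance}\rm
Let $\phi$ be quadratic. By It\^o's formula, the costs $(f^\phi,h^\phi)$ define the functional $J-\phi(0,x_0,i_0)$. Their adjoint processes are
\[
p^\phi=p+Px,\qquad q^\phi=q+Pu,\qquad s^\phi_{ij}=s_{ij}+(P(t,j)-P(t,i))x .
\]
As a function of the control value $w$, the new Hamiltonian is $H-\frac12P[w-u(t)]$ plus a term free of $w$. Hence \eqref{weak} does not depend on the gauge. The correction has the same form as the second order term in Peng's generalized Hamiltonian.
\end{remark}

\section{Converse of the Weak Sufficient Maximum Principle}
In this section we state the converse, its sharpness, and the size of its failure in high dimensions.

\begin{theorem}\label{main}
(Converse of the Weak Sufficient SMP) Let \textbf{(A1)-(A2)} hold, and let $n\le2$, or $n=3$ and $m=1$.
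\begin{enumerate}
\item[(i)] If $J$ is convex, then for each $i\in I$ there is a symmetric matrix $P_i$ such that
\begin{equation}\label{sandwich}
g(u,i)+\tfrac12P_i[u]\quad\text{and}\quad h(x,i)-\tfrac12P_i[x]\quad\text{are convex.}
\end{equation}
\item[(ii)] If $J$ is uniformly convex, then a quadratic gauge convexifies the problem on $[t_0,T]$ for some $t_0<T$.
\item[(iii)] If \textbf{(A3)} holds as well, then the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\xi\in\mathcal U$, every stationary control of the problem with running cost $f+\tr(\xi(t)^\intercal u)$ is optimal for that problem.
\item[(b)] $J$ is convex.
\item[(c)] A quadratic gauge convexifies the problem on $[0,T]$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{sharp}
(Sharpness of the Dimensions) Let $n\ge4$, or $n=3$ and $m\ge2$. Let $b=0$ and $\ell=0$. There are $C^\infty$ costs $g$ and $h$, independent of the regime and quadratic outside compact sets, with the following property. For every $T$ and $x_0$ the functional $J$ is uniformly convex, and no gauge, quadratic or not, convexifies the problem on any interval $[t_0,T]$.
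\end{theorem}

To measure the failure, consider all problems satisfying \textbf{(A2)} with one regime, $b=0$, $\ell=0$, $g$ convex, $h$ concave and $J$ convex. Let $\kappa(n,m)$ be the infimum of the numbers $\kappa\ge1$ such that each of these problems is convexified on $[0,T]$ by a quadratic gauge after $g$ is replaced by $\kappa g$. Theorem \ref{main} gives $\kappa(n,m)=1$ under \eqref{dims}.

\begin{theorem}\label{loss}
(Loss in High Dimensions) As $n\to\infty$, uniformly in $m$,
\[
\kappa(n,m)=(1+o(1))\,\frac{n}{2\log n}.
\]
\end{theorem}

\section{Examples}
In this section $b=0$. We use the planar function $\omega(y)=|y|^2\cos4\theta$, where $\theta$ is the polar angle of $y$. It has bounded second derivatives. It equals $1$ at the unit vectors on the axes and $-1$ at those on the diagonals.

\subsection{Examples without Regime-Switching}
\begin{example}(Concave generalized Hamiltonian) \rm
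Let $n=2$, $m=1$ and $\ell=0$. Lemma \ref{bumps} gives smooth costs with $g''(u)[v]\ge\omega(v)$ and $h''(x)[y]\ge-\omega(y)$. They can be chosen so that $g''[v]$ takes the value $-\frac12$ for each diagonal unit vector $v$, and $h''[y]$ takes the value $-\frac12$ for each coordinate vector $y$.

Along any control, Peng's generalized Hamiltonian has the Hessian $-g''-E[h''(x(T))\,|\,\mathcal F_t]\le0$ in the control variable, so it is concave in that variable. However, \eqref{sandwich} would require both $\tr P\ge1$ and $\tr P\le-1$. By Theorem \ref{main}, $J$ is not convex, and some linear perturbation of the problem has a stationary control that is not optimal.
\end{example}

\begin{example}(It\^o integrals in a normed space) \rm
Let $|\cdot|_X$ be a norm on $\R^n$ with $n\le3$, and let $m=1$. Let $C$ be the best constant in
\[
E\Big|\int_0^1v\,dW\Big|_X^2\le C^2E\int_0^1|v|_X^2\,dt
\]
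over square integrable previsible $v$. Lemma \ref{bellman}, applied to $F=-|\cdot|_X^2$ and $G=C^2|\cdot|_X^2$, gives a matrix $P$ with $|y|_X^2\le-P[y]\le C^2|y|_X^2$. Conversely, any such matrix yields the inequality by It\^o's isometry. Hence $C$ equals the Banach--Mazur distance from $X$ to Euclidean space. In general dimension, Kwapie\'n's theorem \cite{kwapien} bounds this distance by the product of the type 2 and cotype 2 constants. Here no cotype factor is needed.
\end{example}

\subsection{An Example with Regime-Switching}
\begin{example}\label{switch}(Role of \textbf{(A3)}) \rm
Let $n=2$, $I=\{1,2\}$, $q_{12}=q_{21}=1$, $g=\frac12|u|^2$ and $h=\frac12|x|^2$. Fix $c\in(0,1)$ with $-\Id\le c\,\omega''\le\Id$. By Lemma \ref{bumps}, choose $\ell(x,i)$ with $\ell''(x,i)[y]\ge2c(-1)^i\omega(y)$. We arrange that $\ell''(\cdot,1)[y]$ takes the value $-c$ for each coordinate vector, and $\ell''(\cdot,2)[y]$ does so for each diagonal unit vector.

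Put $\Psi(y,i)=c(-1)^i\omega(y)$. Then $\Psi\le|y|^2$ and $\ell''(x,i)[y]+\sum_jq_{ij}\Psi(y,j)\ge0$. It\^o's formula for $\Psi(\int_0^tv\,dW,\alpha(t))$, justified by mollification, shows that the second variation of $J$ in the direction $v$ is at least $\frac12\|v\|^2$. So $J$ is uniformly convex for every $T$.

A quadratic gauge that convexifies the problem on $[0,T]$ must satisfy
\[
P(t,i)\ge-\Id,\qquad P(T,i)\le\Id,\qquad \frac d{dt}\big(\tr P(t,1)+\tr P(t,2)\big)\ge4c .
\]
This is impossible for $T>2/c$. Thus \textbf{(A3)} cannot simply be dropped from Theorem \ref{main}(iii).
\end{example}

\section{Preliminary Results}
We call a function $F$ \emph{homogeneous} if it is continuous and $F(\lambda y)=\lambda^2F(y)$ for all real $\lambda$. In particular, $F$ is even. A homogeneous function is called \emph{smooth} if it is $C^\infty$ away from the origin.

\subsection{Homogeneous Functions and Quadratic Forms}
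Let $F$ on $\R^n$ and $G$ on $\R^{n\times m}$ be homogeneous. A symmetric matrix $P$ \emph{separates} the pair $(F,G)$ if $P[y]\le F(y)$ and $G(v)+P[v]\ge0$ for all $y$ and $v$.

\begin{lemma}\label{alternative}
Suppose no matrix separates $(F,G)$. Then there are a symmetric $P$ and nonempty families of nonzero $y^j\in\R^n$ and $v^a\in\R^{n\times m}$, with at most $\frac12n(n+1)+1$ members in total, such that
\begin{equation}\label{relation}
\sum_jy^j(y^j)^\intercal=\sum_av^a(v^a)^\intercal=:\Sigma,
\end{equation}
$P[\cdot]\le F$ with equality at each $y^j$, and $G(v^a)+P[v^a]<0$ for each $a$. In particular,
\begin{equation}\label{deficit}
\sum_jF(y^j)+\sum_aG(v^a)<0 .
\end{equation}
\end{lemma}
\begin{proof}
The convex function
\[
P\mapsto\max_{|y|=1}\big(P[y]-F(y)\big)+\max_{|v|=1}\big(-G(v)-P[v]\big)
\]
is unchanged when a multiple of $\Id$ is added to $P$, and it is coercive on traceless matrices. Take a minimizer for which the first maximum is $0$. The second is then positive. Since $0$ is a subgradient, $0$ lies in the convex hull of the matrices $yy^\intercal$ and $-vv^\intercal$, where $y$ and $v$ range over the maximizers. Apply Carath\'eodory's theorem and absorb the weights into $y^j$ and $v^a$. Taking traces shows that both families are nonempty.
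\end{proof}

The next lemma produces costs whose Hessians have a prescribed lower bound and nearly attain it. Let $e\in\R^N$ be a unit vector and $\eta>0$. Choose $\beta\in C_c^\infty(\R)$ with $-1=\beta''(0)\le\beta''\le\eta$. Choose $\zeta\in C_c^\infty(\R^N;[0,1])$ equal to $1$ near $0$. For small $\epsilon$, the function $B_e(x)=\zeta(\epsilon x)\beta(\langle e,x\rangle)$ satisfies
\begin{equation}\label{bump}
-\langle e,y\rangle^2-\eta|y|^2\le B_e''(x)[y]\le2\eta|y|^2,\qquad B_e''(0)[e]=-1 .
\end{equation}

\begin{lemma}\label{bumps}
Let $F$ be homogeneous on $\R^N$, let $y^j$ be finitely many nonzero vectors, and let $c_j>F(y^j)$. There are $\delta>0$, points $x^j$ and a $C^\infty$ function $h$, quadratic outside a compact set, such that $h''(x^j)[y^j]=c_j$ and $h''(x)[y]\ge F(y)+\delta|y|^2$ for all $x,y$.
\end{lemma}
\begin{proof}
We may assume $|y^j|=1$. For large $M$ we have $M|y|^2-(M-c_j)\langle y^j,y\rangle^2>F(y)$ on the unit sphere, for every $j$. Take
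\[
h(x)=\tfrac M2|x|^2+\sum_j(M-c_j)B_{y^j}(x-x^j),
\]
with $\eta$ small and the points $x^j$ so far apart that the supports are disjoint.
\end{proof}

\subsection{Quadratic Minorants in Low Dimensions}
For a smooth homogeneous $\Psi$ on $\R^n$ define
\[
G_\Psi(v)=-\tfrac12\min_{|y|=1}\Psi''(y)[v],\qquad v\in\R^{n\times m}.
\]

\begin{theorem}\label{minorant}
Under \eqref{dims}, the pair $(\Psi,G_\Psi)$ is separated for every smooth homogeneous $\Psi$.
\end{theorem}
\begin{proof}
Suppose not. Apply Lemma \ref{alternative} and replace $\Psi$ by $\Psi-P[\cdot]$. We obtain \eqref{relation} together with
\begin{equation}\label{normal}
\Psi\ge0,\qquad\Psi(y^j)=0,\qquad\min_{|y|=1}\Psi''(y)[v^a]>0 .
\end{equation}

\noindent\textit{The case $n\le2$.} If $\Sigma$ has rank one, the columns of $v^1$ are multiples of $y^1$. Then $\Psi''(y^1)[v^1]=0$, contrary to \eqref{normal}. Otherwise choose linear coordinates in which $\Sigma=\Id$. Then $\Delta\Psi=\sum_a\Psi''[v^a]>0$. In polar coordinates $\Psi=r^2\psi(\theta)$, and this says $\psi''+4\psi>0$.

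Two of the $y^j$ are independent and $\Psi$ is even. We may therefore assume $\psi(0)=\psi(\theta_1)=0$ with $0<\theta_1\le\pi/2$. Since $\psi\ge0$, also $\psi'(0)=0$. Hence
\[
\psi(\theta_1)=\frac12\int_0^{\theta_1}\sin\big(2(\theta_1-\theta)\big)(\psi''+4\psi)(\theta)\,d\theta>0,
\]
a contradiction.

\medskip
\noindent\textit{The case $n=3$, $m=1$.} We argue in five steps. Coordinate indices are read modulo $3$.

\smallskip
\noindent\textit{Step 1: coordinates.} By \eqref{normal}, $\Psi$ is strictly convex on every line parallel to some $v^a$. It follows that
\begin{equation}\label{nospan}
\text{no $v^a$ is a linear combination of at most two of the $y^j$.}
\end{equation}
Indeed, if $v^a=\lambda y^j+\mu y^k$, then $\Psi$ is negative between its zeros $-\mu y^k$ and $\lambda y^j$.

Both families span the range of $\Sigma$, so $\Sigma$ has rank three. There are at most seven vectors in total. Hence one family is a basis, which we take as $e_1,e_2,e_3$, and the other family $\mathcal W$ has three or four members. There are two cases.
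\begin{description}
\item[Case I:] $\Psi(e_a)=0$, and $\Psi$ is strictly convex along each $w\in\mathcal W$.
\item[Case II:] $\Psi=0$ on $\mathcal W$, and $\Psi$ is strictly convex along each $e_a$.
\end{description}
We may assume that no $w\in\mathcal W$ has a zero coordinate. In Case I this is \eqref{nospan}. In Case II it is achieved by a small rotation of the basis, which preserves \eqref{relation} and \eqref{normal}. By \eqref{relation},
\begin{equation}\label{offdiag}
\sum_{w\in\mathcal W}R(w)=0\qquad\text{for every}\quad R(y)=r_1y_2y_3+r_2y_3y_1+r_3y_1y_2 .
\end{equation}
From now on we use only \eqref{normal}, \eqref{nospan} and \eqref{offdiag}. We are therefore free to permute the coordinates, to multiply them by nonzero constants, and to replace any $w$ by $-w$.

Up to a common sign there are four sign patterns:
\[
C_0=(+,+,+),\quad C_1=(-,+,+),\quad C_2=(+,-,+),\quad C_3=(+,+,-).
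\]
A member of $\mathcal W$ written $w^a$ will have the pattern $C_a$. Any two patterns give the same sign to one of the products $y_ay_{a+1}$. By \eqref{offdiag}, at least three patterns occur in $\mathcal W$. Moreover,
\begin{equation}\label{twoform}
\text{given $w^1,w^2$, there is a form $R$ as in \eqref{offdiag} with $r_1,r_2>0$ and $R(w^1)=R(w^2)=0$.}
\end{equation}
To see this, write $R(w)=0$ as $r_1w_3/w_1+r_2w_3/w_2+r_3=0$ and subtract the two equations. The resulting coefficients of $r_1$ and $r_2$ have opposite signs.

\smallskip
\noindent\textit{Step 2: a closed path.} Let $R$ be a quadratic form, and put $\Lambda=\Psi/R$ on $\{R>0\}$. This function is constant on rays. Let $z$ be a zero of $\Psi$ with $R(z)\ge0$. Let $v$ be one of the directions of strict convexity, with $R(v)\le0$. For $t>0$, the quotient $\Psi(z+tv)/t$ is nonnegative with positive derivative, and $R(z+tv)/t$ has nonpositive derivative. Therefore
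\begin{equation}\label{monotone}
\frac d{dt}\Lambda(z+tv)>0\qquad\text{wherever $t>0$ and $R(z+tv)>0$.}
\end{equation}

Let $O$ be the open positive octant. For $c_1,c_2,c_3>0$ put
\[
\Pi_a=\{y\in O:\ y_{a+1}=c_ay_{a+2}\},\qquad\lambda=(c_1c_2c_3)^{-1}.
\]
Start from $y^*=(c_1c_3,c_1,1)$ and multiply the first, second and third coordinates by $\lambda$, one after another. This gives a path from $y^*$ to $\lambda y^*$ made of three segments $S_a\subset\Pi_a$, with $S_a$ parallel to $e_a$. If $R>0$ on the path, then
\begin{equation}\label{cycle}
\text{the derivatives $\partial_a\Lambda$ on $S_a$, $a=1,2,3$, cannot all have one and the same strict sign.}
\end{equation}
For $\lambda\ne1$ this follows from $\Lambda(y^*)=\Lambda(\lambda y^*)$. For $\lambda=1$ the path is a point, and it follows from Euler's identity $\sum_ay_a\partial_a\Lambda=0$.

Now let $w^1,w^2,w^3\in\mathcal W$, and let $R$ be a form as in \eqref{offdiag} that is positive on $O$. We claim that the following is impossible:
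\begin{equation}\label{forbidden}
R(w^a)\le0\text{ for }a=1,2,3\text{ in Case I},\qquad R(w^a)\ge0\text{ for }a=1,2,3\text{ in Case II}.
\end{equation}
Take $\Pi_a=O\cap\operatorname{span}(e_a,w^a)$. Its points are combinations of $e_a$ and $w^a$ with positive coefficients. In Case II, \eqref{monotone} gives $\partial_a\Lambda>0$ on $\Pi_a$. In Case I it gives $\partial_{w^a}\Lambda>0$, and so $\partial_a\Lambda<0$ by Euler's identity. Both contradict \eqref{cycle}.

\smallskip
\noindent\textit{Step 3: one pattern is missing.} We may assume that $C_0$ is missing and that $C_1$ and $C_2$ occur once each. Take $R$ from \eqref{twoform}. Its values at the members of pattern $C_3$ add up to zero. So one of these values is nonnegative, which forces $r_3>0$, and one is nonpositive. Hence $R>0$ on $O$, and in either case we can choose $w^3$ so that \eqref{forbidden} holds. This is a contradiction.

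\smallskip
\noindent\textit{Step 4: all patterns occur, Case I.} Now $\mathcal W=\{w^0,w^1,w^2,w^3\}$. Take $R$ from \eqref{twoform}. Changing the signs of $y_3$ and of $R$ exchanges $C_1$ with $C_2$ and $C_0$ with $C_3$, keeps $r_1,r_2$, and reverses $r_3$. So we may assume $r_3\ge0$. Then $R>0$ on $O$ and $R(w^3)=-R(w^0)<0$. This is again \eqref{forbidden}.

\smallskip
\noindent\textit{Step 5: all patterns occur, Case II.} For any two members of $\mathcal W$ there is exactly one index $a$ for which their ratios $w_{a+1}/w_{a+2}$ have the same sign. By \eqref{nospan} the two ratios differ. Say that the member whose ratio has the larger absolute value \emph{wins at $a$}, and that the other loses at $a$.

Each member is compared once at each index. Since any two members are compared, at most one wins three times and at most one loses three times. Hence some member wins at an index $a$ and loses at $a+1$. After a cyclic permutation and a rescaling of the coordinates, $a=1$ and this member is $w^0=(1,1,1)$. Then
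\[
c_1:=w^1_2/w^1_3<1,\qquad c_2:=w^2_3/w^2_1>1 .
\]

Take $R$ from \eqref{twoform}. We have $R(w^0)>0$. This is clear if $r_3\ge0$. If $r_3<0$, it follows from $R(w^3)<0$ and \eqref{offdiag}.

Consider the path of Step 2 with $c_3=1$. The points of $S_3$ are positive multiples of $w^0+te_3$, where $1+t$ lies between $c_2$ and $1/c_1$. Thus $t>0$, and
\[
R(w^0+te_3)=R(w^0)+t(r_1+r_2)>0 .
\]
For $a=1,2$ we have $R(w^a+te_a)=t\,\partial_aR(w^a)$, so $R$ has constant sign on $\Pi_a$. This sign is positive, because $\Pi_a$ contains an endpoint of $S_3$. Apply \eqref{monotone} with $(z,v)=(w^1,e_1)$, $(w^2,e_2)$ and $(w^0,e_3)$. It gives $\partial_a\Lambda>0$ on $S_a$ for $a=1,2,3$, contrary to \eqref{cycle}.
\end{proof}

\subsection{Two Counterexamples}
\begin{theorem}\label{nominorant}
For $(n,m)=(3,2)$ and for $(n,m)=(4,1)$ there is a smooth homogeneous $\Psi$ such that no matrix separates $(\Psi,G_\Psi)$.
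\end{theorem}
\begin{proof}
\textit{The case $(3,2)$.} For $0<\epsilon\le1$ put
\[
\rho=(y_1^2+y_2^2+\epsilon^2y_3^2)^{1/2},\qquad\Psi(y)=y_3^2\log(\rho/|y|)+8\rho|y| .
\]
Let $v^\pm$ have the columns $e_1\pm e_3$ and $e_2$. The map $\operatorname{diag}(1,1,\epsilon)$ sends these columns to orthogonal vectors of squared lengths $1+\epsilon^2$ and $1$. So the squares of the derivatives of $\rho$ along the two columns add up to a number $s\le1+\epsilon^2$, and
\[
\rho''[v^\pm]=\frac{2+\epsilon^2-s}{\rho}\ge\frac1\rho,\qquad(\log\rho)''[v^\pm]=\frac{2+\epsilon^2-2s}{\rho^2}\ge-\frac{\epsilon^2}{\rho^2}.
\]
On the unit sphere the product rule gives
\[
(y_3^2\log\rho)''[v^\pm]\ge2\log\rho-\frac{4\sqrt2}\rho-1\ge-\frac8\rho-1,\qquad(\rho|y|)''[v^\pm]\ge\frac1\rho-K .
\]
Hence $G_\Psi(v^\pm)\le K$, with $K$ independent of $\epsilon$. A separating matrix would satisfy
\[
-K\le\tfrac12\big(P[v^+]+P[v^-]\big)=\tr P\le\sum_a\Psi(e_a)\le24+\log\epsilon .
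\]
This fails for small $\epsilon$.

\medskip
\noindent\textit{The case $(4,1)$.} Use coordinates $y_0,\dots,y_3$. The vectors
\[
z^0=(2,1,1,1),\quad z^1=(-1,2,1,-1),\quad z^2=(-1,-1,2,1),\quad z^3=(-1,1,-1,2)
\]
are orthogonal and have squared length $7$. We construct $\Psi$ with
\begin{equation}\label{goal}
\partial_a^2\Psi\ge0\quad(a=0,\dots,3),\qquad\sum_j\Psi(z^j)<0 .
\end{equation}
This suffices, since a separating matrix would give $0\le7\tr P=\sum_jP[z^j]<0$.

Define $R:\R^4\to\R^3$ by
\[
R_j(y)=y_0(y_{j+2}-3y_{j+1})+y_j(y_{j+1}+3y_{j+2}),
\]
where $j$, $j+1$ and $j+2$ run cyclically through $1,2,3$. The map $R$ vanishes at each $z^j$ and is affine in each coordinate. So $|R|$ is convex in each coordinate, and $\partial_a^2|R|=|R\wedge\partial_aR|^2/|R|^3$ is positive outside the closed set
\[
D_a=\{R\wedge\partial_aR=0\}.
\]
We regard $D_a$ as a subset of the real projective space of $\R^4$. At $z^0$,
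\begin{gather*}
\partial_0R=(-2,-2,-2),\quad\partial_1R=(4,5,-5),\quad\partial_2R=(-5,4,5),\quad\partial_3R=(5,-5,4),\\
\partial_0\partial_1R=(0,1,-3),\qquad\partial_1\partial_2R=(1,3,0).
\end{gather*}
The triples $(\partial_1R,\partial_2R,\partial_3R)$, $(\partial_0R,\partial_1R,\partial_0\partial_1R)$ and $(\partial_1R,\partial_2R,\partial_1\partial_2R)$ have the determinants $364$, $-12$ and $60$. The first shows that the only zeros of $R$ near $z^0$ are multiples of $z^0$. The other two and the cyclic symmetry show that
\begin{equation}\label{indep}
\partial_aR(z^0),\ \partial_kR(z^0),\ \partial_a\partial_kR\quad\text{are independent whenever }a\ne k .
\end{equation}

Let $\mathcal L_a$ be the projective line through $z^0$ and $e_a$. These four lines meet only at $z^0$. For $L\ge1$ let $\mathcal K$ be the union of the four arcs $\{z^0+te_a:|t|\le L\}$. We claim that $\mathcal K$ has a neighbourhood $\mathcal N$ such that
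\begin{equation}\label{isolate}
D_a\cap\mathcal N\subset\mathcal L_a\qquad(a=0,\dots,3).
\end{equation}
First let $k\ne a$ and $t\ne0$. At $z^0+te_k$ we have $R=t\,\partial_kR(z^0)$ and $\partial_aR=\partial_aR(z^0)+t\,\partial_a\partial_kR$. By \eqref{indep}, this point is outside $D_a$. Next let $y\in D_a$ be close to $z^0+te_a$. Then $\partial_aR(y)\ne0$, so $R(y)=s\,\partial_aR(y)$ with $s$ close to $t$. Thus $y-se_a$ is a zero of $R$ close to $z^0$, and $y\in\mathcal L_a$. This proves \eqref{isolate}. Since $z^1,z^2,z^3$ lie in every $D_a$, they lie outside $\mathcal N$.

Fix $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Choose a smooth function $\chi$ on projective space, supported in $\mathcal N$, with $\chi(z^0+te_a)=\zeta(t/L)$ for all $a$ and $t$. A partition of unity provides one, because the prescribed values are constant near the only point where the lines meet. Put
\[
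\Theta(y)=|y|^2-30\,\chi(y)\,y_1y_2 .
\]
Then $\sum_j\Theta(z^j)=-2$. On the line $z^0+te_a$, the product $\chi y_1y_2$ equals $\zeta(t/L)$ or $(1+t)\zeta(t/L)$, whose second derivative is $O(1/L)$. By \eqref{isolate}, we have $\partial_a^2\Theta\ge1$ on $D_a$ if $L$ is large.

Finally put
\[
\Psi=\Theta+M\big(|R|^2+\eta^2|y|^4\big)^{1/2}.
\]
The last term is smooth, homogeneous and convex in each coordinate. The compact set $\{\partial_a^2\Theta\le0\}$ is disjoint from $D_a$. On this set $\partial_a^2(|R|^2+\eta^2|y|^4)^{1/2}$ converges uniformly to $\partial_a^2|R|>0$ as $\eta\to0$. Also $\sum_j\Psi(z^j)=-2+28M\eta$. Taking $M$ large and then $\eta$ small gives \eqref{goal}.
\end{proof}

\subsection{A Martingale Inequality}
We call a pair $(F,G)$ of homogeneous functions \emph{nonnegative} if
\begin{equation}\label{mart}
E\Big[F\Big(\int_0^1v\,dW\Big)+\int_0^1G(v(t))\,dt\Big]\ge0
\end{equation}
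for all square integrable $v$ that are previsible for the filtration of $W$.

\begin{lemma}\label{bellman}
Let \eqref{dims} hold. If $(F,G)$ is nonnegative and $F-K|\cdot|^2$ is concave for some $K$, then $(F,G)$ is separated.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$, put $G_\epsilon=G+\epsilon|\cdot|^2$, and define
\[
\Psi(y)=\inf_vE\Big[F\Big(y+\int_0^1v\,dW\Big)+\int_0^1G_\epsilon(v)\,dt\Big].
\]
The function $F$ is locally Lipschitz, so homogeneity gives $|F(y+z)-F(z)|\le K|y|(|y|+|z|)$. By \eqref{mart}, the expectation is at least $\epsilon\|v\|^2-K|y|\|v\|-K|y|^2$. Thus $\Psi$ is finite. Also $\Psi\le F$, $\Psi-K|\cdot|^2$ is concave, and $\Psi$ is homogeneous. By Brownian scaling, $\Psi$ does not change if $[0,1]$ is replaced by another interval.

For a constant matrix $v$ and $0<t<1$ we have
\begin{equation}\label{dpp}
\Psi(y)\le E\Psi(y+vW(t))+tG_\epsilon(v).
\end{equation}
Indeed, fix a dense sequence of controls on $[t,1]$ that depend only on the increments of $W$ after $t$. Use $v$ until time $t$. Then use, among the first $k$ controls of the sequence, one that is best for the starting point $y+vW(t)$. Letting $k\to\infty$ gives \eqref{dpp} by monotone convergence.

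Mollify \eqref{dpp} in $y$, divide by $t$ and let $t\to0$. This yields $\frac12\Psi''[v]+G_\epsilon(v)\ge0$ in the sense of distributions. Let $\bar\Psi(y)$ be the average of $\Psi(Ay)$ over orthogonal matrices $A$, with a smooth density concentrated near $\Id$. Then $\bar\Psi$ is smooth and homogeneous. If the density is sufficiently concentrated, then $\bar\Psi\le F+\epsilon|\cdot|^2$ and $G_{\bar\Psi}\le G+2\epsilon|\cdot|^2$.

By Theorem \ref{minorant}, some matrix separates $(F+\epsilon|\cdot|^2,G+2\epsilon|\cdot|^2)$. These matrices stay bounded as $\epsilon\to0$, and any limit point separates $(F,G)$.
\end{proof}

\subsection{Localization at the Terminal Time}
Fix $i\in I$. Let $g_r$ and $h_r$ be the mollifications of $g(\cdot,i)$ and $h(\cdot,i)$ at scale $r$. For nonempty finite sets $U_0\subset\R^{n\times m}$ and $X_0\subset\R^n$, we call
\[
F(y)=\min_{x\in X_0}h_r''(x)[y],\qquad G(v)=\min_{u\in U_0}g_r''(u)[v]
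\]
a \emph{test pair} of the regime $i$.

\begin{lemma}\label{local}
Let \textbf{(A1)-(A2)} hold, with $n$ and $m$ arbitrary.
\begin{enumerate}
\item[(i)] If $J$ is convex, then every test pair is nonnegative.
\item[(ii)] Let $\kappa>0$. If $(F,\kappa G)$ is separated for every test pair of the regime $i$, then $\kappa g(\cdot,i)+\frac12P[\cdot]$ and $h(\cdot,i)-\frac12P[\cdot]$ are convex for some $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\Delta_z\varphi(x)=\varphi(x+z)+\varphi(x-z)-2\varphi(x)$. Let $\tau>0$ be small and put $t_0=T-2\tau$. Let $u$ and $v$ be bounded processes supported in $(t_0,t_0+\tau]$ and previsible for the increments of $W$ after $t_0$. Let $X$ be a bounded random vector determined by the increments on that interval. Put $Y=\int v\,dW$. We first show that
\begin{equation}\label{decouple}
E\Big[\int\Delta_vg(u,i)\,dt+\Delta_Yh(X,i)\Big]\ge-K\sqrt\tau\,\|v\|^2,
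\end{equation}
with $K$ independent of $u,v,X,\tau$.

The event $\Gamma=\{\alpha(t_0)=i\}$ has positive probability. All controls below vanish outside $\Gamma$, and expectations are conditional on $\Gamma$. Let $0<\tau'<\tau$ and $0<\epsilon<1$. Choose an event $A$ of probability $\epsilon$ that is determined by the increments of $W^1$ on $(T-\tau',T]$. By martingale representation,
\[
1-\epsilon^{-1}1_A=\int_{T-\tau'}^T\beta\,dW^1,\qquad E\int_{T-\tau'}^T\beta^2dt\le\epsilon^{-1}.
\]
Let $\bar u=u$ until time $T-\tau'$. Afterwards let $\bar u$ have first column $(X-\bar x(T-\tau'))\beta$ and other columns zero, where $\bar x$ is its state. For fixed $\epsilon$, the drift over $(T-\tau',T]$ tends to zero in $L^2$ as $\tau'\to0$. Hence $1_{A^c}(\bar x(T)-X)\to0$ in $L^2$.

The states of $\bar u\pm v$ are $\bar x\pm y$, where $E\sup_t|y(t)|^2\le K\|v\|^2$ and $E|y(T)-Y|^2\le K\tau\|v\|^2$. By \textbf{(A2)},
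\[
|\Delta_zh(x)-\Delta_{z'}h(x)|\le K(|z|+|z'|)|z-z'|,\qquad|\Delta_zh(x)-\Delta_zh(x')|\le K|z||x-x'| .
\]
We use these bounds in the inequality $J(\bar u+v)+J(\bar u-v)-2J(\bar u)\ge0$, with $v$ first set to zero after the first jump of $\alpha$ following $t_0$. Such a jump occurs before $T$ with probability at most $K\tau$, independently of $W$. So the two estimates on $y$ remain valid.

The term with $\ell$ is at most $K\tau\|v\|^2$. Replacing $y(T)$ by $Y$ costs at most $K\sqrt\tau\|v\|^2$, and replacing $\alpha(T)$ by $i$ costs at most $K\tau\|v\|^2$. Since $A$ is independent of $Y$, replacing $\bar x(T)$ by $X$ costs at most $K\epsilon\|v\|^2$ in the limit $\tau'\to0$. Letting $\epsilon\to0$ gives \eqref{decouple}, where the time integral is understood to carry the weight $e^{q_{ii}(t-t_0)}$, the probability that no jump has occurred by time $t$.

Average \eqref{decouple} over constant shifts of $u$ and $X$, which replaces $g,h$ by $g_r,h_r$. Then replace $v$ by $sv$, divide by $s^2$ and let $s\to0$. We obtain
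\[
E\Big[\int e^{q_{ii}(t-t_0)}g_r''(u)[v]\,dt+h_r''(X)[Y]\Big]\ge-K\sqrt\tau\,\|v\|^2 .
\]
Choose $u(t)\in U_0$ and $X\in X_0$ so as to attain $G(v(t))$ and $F(Y)$. Since $|G(v)|\le K|v|^2$, removing the weight costs $O(\tau)\|v\|^2$. Brownian scaling carries the inequality to $[0,1]$, and $\tau\to0$ gives \eqref{mart} for bounded $v$. The general case follows by density.

(ii) Let $U_0$ and $X_0$ increase to dense sets. The corresponding sets of separating matrices are nonempty, compact and decreasing. So there is $P_r$ for which $\kappa g_r+\frac12P_r[\cdot]$ and $h_r-\frac12P_r[\cdot]$ are convex. The inequalities $P_r[v]\ge-\kappa\Delta_vg_r(0)$ and $P_r[y]\le\Delta_yh_r(0)$ show that $P_r$ stays bounded as $r\to0$. Take a limit point.
\end{proof}

\section{Proof of the Main Theorems}
\subsection{Proof of Theorem \ref{main}}
(i) Every test pair is nonnegative by Lemma \ref{local}(i). Its function $F$ is a finite minimum of quadratic forms, so Lemma \ref{bellman} shows that the pair is separated. Lemma \ref{local}(ii) gives \eqref{sandwich}.

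(ii) Apply (i) with $g-\frac\delta2|u|^2$ in place of $g$, and put $P(t,i)=P_i-M(T-t)\Id$. For $T-t\le\delta/(2M)$ these matrices are bounded independently of $M$, and $g(u,i)+\frac12P(t,i)[u]-\frac\delta4|u|^2$ is convex. The remaining part of $f^\phi$ is
\[
\tfrac\delta4|u|^2+\tfrac M2|x|^2+\ell+b^\intercal P(t,i)x+\tfrac12\sum_jq_{ij}P_j[x].
\]
By \textbf{(A1)-(A2)}, this is jointly convex when $M$ is large.

(iii) \textit{Proof that (a) implies (b).} Fix $u\in\mathcal U$. Its adjoint processes do not depend on $\xi$. Let $\gamma(t)$ be the element of least norm in $\partial g(u(t),\alpha(t-))$. Then $\gamma\in\mathcal U$ by \textbf{(A2)}, and $u$ is stationary for $\xi=q-\gamma$. By (a), $J$ has an affine minorant that agrees with it at $u$. Since $u$ is arbitrary, $J$ is convex.

\textit{Proof that (b) implies (c).} Take $P_i$ from (i) and put $P(t,i)=E[P_{\alpha(T)}\,|\,\alpha(t)=i]$. Then $\partial_tP(t,i)+\sum_jq_{ij}P(t,j)=0$, and so
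\[
f^\phi=g(u,i)+\tfrac12P(t,i)[u]+\ell(t,x,i),\qquad h^\phi=h(x,i)-\tfrac12P_i[x].
\]
By \textbf{(A3)}, $g(u,i)+\frac12P_j[u]$ is convex for all $i$ and $j$. As $P(t,i)$ is a convex combination of the $P_j$, we obtain (c).

\textit{Proof that (c) implies (a).} This is the argument of \cite[Theorem 3.2]{lz} in the new gauge. We have $f^\phi=g^\phi(t,u,i)+\ell^\phi(t,x,i)$ with both terms convex. Let $\bar u$ be stationary for $\xi$. By Remark \ref{invariance}, $q^\phi-\xi$ is a subgradient of $g^\phi$ at $\bar u$. The perturbed cost of any $u$, minus that of $\bar u$, is therefore at least
\[
E\Big[\int_0^T\Big(\tr\big((u-\bar u)^\intercal q^\phi\big)+(x-\bar x)^\intercal\ell^\phi_x(t,\bar x,\alpha)\Big)dt-(x(T)-\bar x(T))^\intercal p^\phi(T)\Big].
\]
This expression is zero by It\^o's formula. \qed

\subsection{Proof of Theorem \ref{sharp}}
One of the pairs in Theorem \ref{nominorant}, say $(n_0,m_0)$, satisfies $n_0\le n$ and $m_0\le m$. Let $\Psi$ be the corresponding function, and let $\pi:\R^n\to\R^{n_0}$ be the coordinate projection. For $y\in\R^n$ and $v\in\R^{n\times m}$ put
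\[
F(y)=\Psi(\pi y),\qquad G(v)=-\tfrac12\min_{|z|=1}\Psi''(z)[\pi v].
\]
It\^o's formula for mollifications of $F$ shows that \eqref{mart} holds on every time interval and for every $v\in\mathcal U$. No matrix separates $(F,G)$, since its upper left block would separate $(\Psi,G_\Psi)$. So Lemma \ref{alternative} gives families satisfying \eqref{relation} and \eqref{deficit}.

By Lemma \ref{bumps} there are smooth $g,h$, quadratic outside compact sets, and points $x^j,u^a$ such that
\begin{gather}
h''(x)[y]\ge F(y),\qquad g''(u)[v]\ge G(v)+\delta|v|^2,\notag\\
\sum_jh''(x^j)[y^j]+\sum_ag''(u^a)[v^a]<0 .\label{realized}
\end{gather}
The second variation of $J$ in the direction $v$ is
\[
E\Big[h''(x(T))\Big[\int_0^Tv\,dW\Big]+\int_0^Tg''(u)[v]\,dt\Big]\ge\delta\|v\|^2 .
\]
Thus $J$ is uniformly convex.

Suppose a gauge $\phi$ convexifies the problem on $[t_0,T]$, and fix $i$. The function $x\mapsto\lambda^{-2}\big(f^\phi(T,x,\lambda u,i)-g(\lambda u)\big)$ is convex. Letting $\lambda\to\infty$ shows that $x\mapsto\phi_{xx}(T,x,i)[u]$ is convex. It is bounded above, because $h^\phi$ is convex, so it is constant. Hence $\phi_{xx}(T,\cdot,i)$ is a constant matrix $P$, with $h''[y]\ge P[y]$ and $g''[v]\ge-P[v]$. By \eqref{relation}, the left side of \eqref{realized} is then nonnegative, a contradiction. \qed

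\subsection{Proof of Theorem \ref{loss}}
\textit{Upper bound.} Let $Z$ be a standard Gaussian vector in $\R^n$. We need the following Gaussian cotype estimate, whose proof uses the selection procedure of Dvoretzky-Rogers \cite{dr}. If $N$ is a seminorm on $\R^n$ and $\sum_jz^j(z^j)^\intercal\le\Id$, then
\begin{equation}\label{cotype}
\sum_jN(z^j)^2\le\kappa_n\,E N(Z)^2,\qquad\kappa_n=(1+o(1))\frac n{2\log n},
\end{equation}
where $\kappa_n$ depends only on $n$.

Normalize the left side to be $n$. Write $N(y)=\max_{a\in\mathcal A}\langle a,y\rangle$ with $\mathcal A$ compact and symmetric. Choose $a^1,a^2,\ldots\in\mathcal A$ successively, each as far as possible from the span of its predecessors. Call the distances $d_1\ge d_2\ge\cdots$. If $d_1^2\ge2\log n$, we are done, since $EN(Z)^2\ge d_1^2$.

Otherwise let $k=\lceil n/\log^2n\rceil$, and let $\Pi$ be the orthogonal projection onto the span of $a^1,\dots,a^{k-1}$. Then $N(y)\le d_1|\Pi y|+d_k|y|$, so $\sqrt n\le d_1\sqrt k+d_k\sqrt n$. Hence $d_k\ge1-o(1)$. Conditionally on its predecessors, $\langle a^j,Z\rangle$ is Gaussian with variance $d_j^2$. Therefore $\mathbb P(N(Z)\le r)\le\mathbb P(d_k|Z_1|\le r)^k$, and
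\[
EN(Z)^2\ge d_k^2\,E\max_{j\le k}Z_j^2\ge(2-o(1))\log n .
\]
This proves \eqref{cotype}.

Now let $g$ be convex, $h$ concave and $J$ convex. In any test pair, $G\ge0$ and $-F$ is the square of a seminorm. Take families satisfying \eqref{relation}, with $l$ matrices $v^a$. Apply \eqref{mart} to the deterministic control that equals $\sqrt l\,v^a$ on the $a$-th of $l$ equal subintervals. This gives
\[
\sum_aG(v^a)\ge-EF(\Sigma^{1/2}Z).
\]
Write $y^j=\Sigma^{1/2}z^j$ with $z^j$ in the range of $\Sigma$. Then \eqref{cotype} gives $\sum_jF(y^j)+\kappa_n\sum_aG(v^a)\ge0$. By Lemma \ref{alternative}, $(F,\kappa_nG)$ is separated. Lemma \ref{local}(ii) yields a constant quadratic gauge, so $\kappa(n,m)\le\kappa_n$.

\medskip
\noindent\textit{Lower bound.} We use the good-$\lambda$ method of Burkholder \cite{burk73}. Let $M$ be a continuous square integrable real martingale on $[0,1]$ with $M_0=0$. Put $M^*=\sup_t|M_t|$, and let $c>1$. The exponential inequality for continuous martingales, applied after $|M|$ first reaches $r/c$, gives
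\[
\mathbb P\big(c\langle M\rangle_1\le r^2<M_1^2\big)\le2e^{-c(1-1/c)^2/2}\,\mathbb P(M^*\ge r/c).
\]
Integrate against $2r\,dr$ and use Doob's inequality to obtain
\[
E\big(M_1^2-c\langle M\rangle_1\big)^+\le8c^2e^{1-c/2}E\langle M\rangle_1 .
\]
Apply this to the coordinates of $Y=\int_0^1v\,dW$, with $c=2\log n+4\log\log n$. If $v_j$ denotes the $j$-th row of $v$, then
\begin{equation}\label{maxineq}
E\max_jY_j^2\le C_nE\int_0^1\max_j|v_j|^2dt,\qquad C_n=c+8nc^2e^{1-c/2}=(2+o(1))\log n .
\end{equation}

By Lemma \ref{bumps}, choose $g$ with $g''(u)[v]\ge C_n\max_j|v_j|^2$. We arrange that $g''[v]$ takes the value $C_n+1$ for each $v$ whose first column is in $\{-1,1\}^n$ and whose other columns vanish. Using \eqref{bump} with $\eta=n^{-2}$ and disjoint supports, put
\[
h(x)=\frac1{1+3n\eta}\Big(\sum_{j=1}^nB_{e_j}(x-x^j)-\eta|x|^2\Big).
\]
Then $-\max_jy_j^2\le h''(x)[y]\le0$. So $g$ is convex, $h$ is concave, and $J$ is convex by \eqref{maxineq}.

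Suppose a quadratic gauge convexifies the problem with costs $(\kappa g,h)$, and let $P=P(T)$. Evaluating $h''$ at the points $x^j$ gives $\tr P\le-n/(1+3/n)$. Averaging over the sign vectors gives $\tr P\ge-\kappa(C_n+1)$. Hence $\kappa\ge(1-o(1))\,n/(2\log n)$. Neither bound depends on $m$. \qed

\section{Conclusion}
For unconstrained volatility control under \textbf{(A1)-(A3)}, the concavity hypothesis of the weak sufficient SMP covers every convex problem, up to a quadratic gauge, when $n\le2$ or $(n,m)=(3,1)$. In all other dimensions it does not. The proof of the converse steers the state with large controls just before the terminal time, so it does not apply to a functional that is convex only on a bounded control set. Example \ref{switch} shows that, for a state running cost that is nonconvex and depends on the regime, a quadratic gauge may exist only near the terminal time. We have not determined the corresponding thresholds under control constraints.

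\begin{thebibliography}{99}\small
\bibitem{ah} R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.}, 54:159--180, 1986.
\bibitem{bm} M. Bansil and A. R. M\'esz\'aros. On classical solutions and canonical transformations for Hamilton--Jacobi--Bellman equations. arXiv:2403.05412, 2024.
\bibitem{bismut} J.-M. Bismut. An introductory approach to duality in optimal stochastic control. \emph{SIAM Rev.}, 20:62--78, 1978.
\bibitem{burk73} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.
\bibitem{burk84} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12:647--702, 1984.
\bibitem{clz} S. Chen, X. Li and X. Y. Zhou. Stochastic linear quadratic regulators with indefinite control weight costs. \emph{SIAM J. Control Optim.}, 36:1685--1702, 1998.
\bibitem{dacorogna} B. Dacorogna. Convexity of certain integrals of the calculus of variations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 107:15--26, 1987.
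\bibitem{donnelly} C. Donnelly. Sufficient stochastic maximum principle in a regime-switching diffusion model. \emph{Appl. Math. Optim.}, 64:155--169, 2011.
\bibitem{dr} A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. \emph{Proc. Nat. Acad. Sci. USA}, 36:192--197, 1950.
\bibitem{fos} N. C. Framstad, B. {\O}ksendal and A. Sulem. Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance. \emph{J. Optim. Theory Appl.}, 121:77--98, 2004.
\bibitem{gt} A. Griewank and Ph. L. Toint. On the existence of convex decompositions of partially separable functions. \emph{Math. Programming}, 28:25--49, 1984.
\bibitem{kk} B. Kirchheim and J. Kristensen. On rank one convex functions that are homogeneous of degree one. \emph{Arch. Ration. Mech. Anal.}, 221:527--558, 2016.
\bibitem{kwapien} S. Kwapie\'n. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \emph{Studia Math.}, 44:583--595, 1972.
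\bibitem{lz} Y. Li and H. Zheng. Weak necessary and sufficient stochastic maximum principle for Markovian regime-switching diffusion models. arXiv:1210.0371, 2012.
\bibitem{nm} V. Nesi and G. W. Milton. Polycrystalline configurations that maximize electrical resistivity. \emph{J. Mech. Phys. Solids}, 39:525--542, 1991.
\bibitem{peng} S. Peng. A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.}, 28:966--979, 1990.
\bibitem{pisier} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.
\bibitem{sly} J. Sun, X. Li and J. Yong. Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 54:2274--2308, 2016.
\bibitem{tartar} L. Tartar. Some remarks on separately convex functions. In \emph{Microstructure and Phase Transition}, IMA Vol. Math. Appl. 54, pages 191--204. Springer, 1993.
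\bibitem{yu} Z. Yu. Equivalent cost functionals and stochastic linear quadratic optimal control problems. \emph{ESAIM Control Optim. Calc. Var.}, 19:78--90, 2013.
\bibitem{zl} X. Zhang and X. Li. Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems of Markov regime-switching system. arXiv:1809.01891, 2018.
\bibitem{zhou} X. Y. Zhou. Sufficient conditions of optimality for stochastic systems with controllable diffusions. \emph{IEEE Trans. Automat. Control}, 41:1176--1179, 1996.
\end{thebibliography}

\end{document}
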